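# Certifying Linear Separability from Sublinearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random examples are needed to certify that data in $\mathbb R^d$ is nearly linearly separable, when the certificate must be valid under every distribution but need only be found under the Gaussian. This is the sample-based distribution-picky halfspace testing problem of Chen, Ferreira Pinto, Harms and Servedio. Its complexity was known to lie between $\Omega(d^{2/3})$ and $O(d)$. We exhibit a sequence $\epsilon_r=\Theta(r^{-3/2})$ such that the complexity is $\Theta_\epsilon(d^{2r/(2r+1)})$ whenever the distance parameter satisfies $\epsilon_r<\epsilon<\epsilon_{r-1}$. In particular, it is $d^{1-\Theta(\epsilon^{2/3})}$ for every fixed $\epsilon<1/2$. The tester examines the projection of the data on a class mean, although it has far too few samples to learn that mean.

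## 1 Introduction

A halfspace is a function $x\mapsto\operatorname{sign}(w\cdot x-t)$ on $\mathbb R^d$. Learning one to constant error takes $\Theta(d)$ random examples. Property testing asks whether fewer examples suffice to decide that a good halfspace exists.

The answer depends on what is assumed about the examples. If they are promised to be standard Gaussian, then $\widetilde\Theta(\sqrt d)$ samples are necessary and sufficient [BBBY12, Har19], and a constant number of queries suffice [MORS10]. With no promise, testing is as expensive as learning [BFH21]: the sample complexity is $\Theta(d/\epsilon)$ [CFHPS26]. The cheap testers therefore rest on an assumption that cannot be checked.

Testable learning [RV23] handles the same difficulty for learners, by requiring soundness under all distributions and completeness only under the assumed one. Chen, Ferreira Pinto, Harms and Servedio carried this requirement over to property testing.

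**Definition 1.1** (Sample-Based Picky Tester [CFHS26a, CFHS26b]). The algorithm receives i.i.d. examples $(x,f(x))$, where $x\sim D_x$. Both the distribution $D_x$ and the function $f:\mathbb R^d\to\{\pm1\}$ are arbitrary and unknown. Each of the following must hold with probability at least $3/4$.

- (Completeness) If $D_x=\mathcal N(0,I)$ and $f$ is a halfspace, the algorithm accepts.
- (Soundness) If every halfspace has error greater than $\epsilon$ under $D_x$, the algorithm rejects.

They proved that $\Omega(d^{2/3})$ samples are necessary for small constant $\epsilon$ [CFHS26a, Theorem 1.8], and noted that this bound has no matching upper bound. Their own tester, of cost $O_\epsilon(d^{2/3})$, queries $f$ at points of its choice. To our knowledge, the best upper bound from samples alone was the distribution-free one. This leaves the following question.

> *Can near-separability be certified from $o(d)$ random examples, and if so, from how many?*

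The answer is governed by a one-dimensional moment problem. For a finite measure $A$ on labeled points, let $\mathrm{opt}(A)$ be the infimum, over halfspaces, of the mass misclassified. Two measures on $\mathbb R\times\{\pm1\}$ *match to order $k$* if they have the same moments
$$\mathrm{mom}_{j,b}(A)=\int s^j\,\mathbb 1\{y=b\}\,dA(s,y),\qquad 0\le j\le k,\ b=\pm1 .$$

**Definition 1.2** (Moment Thresholds). Let $N_t$ be the law of $(g,\operatorname{sign}(g-t))$ for $g\sim\mathcal N(0,1)$. For $r\ge0$, set
$$\epsilon_r=\sup\{\mathrm{opt}(A): A\text{ matches }N_t\text{ to order }2r\text{ for some }t\in\mathbb R\}.$$

**Theorem 1.3** (Sample Complexity of Picky Halfspace Testing). *We have $1/2=\epsilon_0\ge\epsilon_1\ge\cdots$ and $\epsilon_r=\Theta(r^{-3/2})$. Fix $r\ge1$ and $\epsilon\in(0,1/2)$.*

1. *If $\epsilon>\epsilon_r$, there is a picky tester that uses $O_{r,\epsilon}(d^{2r/(2r+1)})$ samples and $\mathrm{poly}(d)$ time.*
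2. *If $\epsilon<\epsilon_{r-1}$, every sample-based picky tester uses $\Omega_{r,\epsilon}(d^{2r/(2r+1)})$ samples.*

For every $\epsilon$ outside the sequence $(\epsilon_r)$, the two bounds agree up to a factor independent of $d$. The exponent is always below $1$, and it takes infinitely many of the values $\frac23,\frac45,\frac67,\dots$. In particular, no tester uses $F(\epsilon)\,d^{1-c}$ samples for an absolute constant $c>0$. Concretely, $\Omega(d^{4/5})$ samples are needed at $\epsilon=0.18$, and $\Omega(d^{6/7})$ at $\epsilon=0.09$.

The same method tolerates adversarial label noise.

**Theorem 1.4** (Certifying Noisy Data). *For every $\epsilon>0$ there are $c(\epsilon)>0$ and an algorithm with the following guarantee. It draws $O_\epsilon(d^{1-c(\epsilon)})$ samples from any distribution $D$ on $\mathbb R^d\times\{\pm1\}$ and outputs a number $\hat e$. Write $\mathrm{opt}=\mathrm{opt}(D)$. With probability at least $3/4$, we have $\hat e\ge\mathrm{opt}$, and if $D_x=\mathcal N(0,I)$ then also $\hat e\le O(\mathrm{opt}\sqrt{\log(1/\mathrm{opt})})+\epsilon$.*

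### 1.1 Why the obvious approaches fall short

**Learning a Direction First.** A good halfspace is cheap to verify once it is known. But finding one takes $\Omega(d)$ samples, even under the Gaussian.

**Checking the Marginal.** Testable learners compare low-degree moments of the data with Gaussian moments [RV23, GKK23]. We cannot afford this even in degree two. Distinguishing $\mathcal N(0,I)$ from $\mathcal N(0,I+vv^\top)$ for an unknown unit vector $v$ takes $\Omega(d)$ samples [CMW15].

**Measuring the Chow Vector.** The Gaussian testers estimate $\|\mathbf E[yx]\|$. As [CFHS26a] observe, label noise shortens this vector, and stretching the distribution along it restores its length.

### 1.2 Overview of Techniques

**Testing Along the Class Mean.** Our starting point is an idea of Diakonikolas, Kane, Liu and Zarifis [DKLZ24]. Their testable learner for general halfspaces computes the mean of the points with one label. Apart from bounds on the first two moments, it then validates this mean using only the projection of the data on it.

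We use the same direction, $\mu_D=\mathbf E[\mathbb 1\{y=1\}x]$. For a Gaussian halfspace, the law of $(\mu_D\cdot x,y)$ is a rescaled copy of some $N_t$. Conversely, under any distribution, if this law matches a rescaled $N_t$ to order $2r$, then $\mathrm{opt}(D)\le\epsilon_r$.

Unlike [DKLZ24], we cannot compute $\mu_D$. However, if $\hat\mu_1,\dots,\hat\mu_j$ are independent estimates from $m$ samples each, then $\prod_l(\hat\mu_l\cdot x)$ is an unbiased estimate of $(\mu_D\cdot x)^j$. Averaging over $m$ points $x$ leaves variance about $d^j/m^{j+1}$. The case $j=2$ of this estimator appears in the query algorithm of [CFHS26a]. Kong and Valiant [KV18] used related product statistics to estimate learnability from $o(d)$ samples under distributional promises.

**Certifying the Variance.** Under an arbitrary distribution, these estimates need not concentrate. We give three tests on a matrix of inner products. If they pass with constant probability, then removing $O(1/m)$ of the probability mass restores the Gaussian variance bound up to a constant factor, for every $j\le 2r$. Removing detectably non-Gaussian points is in the spirit of the "whittling" in [CFHS26a]. Here the direction is itself estimated from the untrusted distribution.

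**The Lower Bound.** We hide a moment-matching measure along a random direction, as in [DKS17]. That construction is usually analyzed for statistical queries, whereas we need a sharp total variation bound between two planted models. We interpolate between the models and expand in the hidden coordinates. The leading term is a sum of $m$ derivatives of a Wishart density, one for each sample. We show that these are close to polynomials of bounded degree, so their sum grows only like $\sqrt m$. This gives the exact exponent.

### 1.3 Preliminaries

We write $\varphi$ for the standard normal density and take $\operatorname{sign}(0)=1$. Constant functions count as halfspaces. The notation $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{L^p}$ the norm of a random variable. For a kernel $K(x,z)$, the norm $\|K\|$ is that of its integral operator on $L^2(D_x)$.

We assume that $d$ is large in terms of all fixed parameters. For bounded $d$, one can estimate $\mathrm{opt}$ directly from constantly many samples. We use the Efron–Stein and Rosenthal inequalities [BLM13] and the following facts.

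**Fact 1.5** ([DS01, Mui82]). Let $G$ be a $p\times q$ standard Gaussian matrix with $p\le q$, and let $W=GG^\top$.

1. With probability at least $1-2e^{-u^2/2}$, all singular values of $G$ are within $\sqrt p+u$ of $\sqrt q$.
2. On positive definite matrices, $W$ has density proportional to $\det(W)^{(q-p-1)/2}e^{-\operatorname{tr}W/2}$.
3. Each $1/(W^{-1})_{ii}$ has law $\chi^2_{q-p+1}$.

## 2 Picky Testing with $O(d^{2r/(2r+1)})$ Samples

Section 2.1 states the properties of the moment problem that we need. Section 2.2 gives the moment estimator, and Section 2.3 derives the tester. Throughout, $D$ is an arbitrary distribution on $\mathbb R^d\times\{\pm1\}$.

### 2.1 Moment Thresholds and their Properties

The first lemma turns approximate matching into exact matching.

**Lemma 2.1** (Moment Repair). *For all $k\ge 0$, $\tau\ge0$ and $\kappa\in(0,1)$ there is $\eta_0>0$ with the following property. Suppose $|t|\le\tau$ and the moments of a measure $P$ up to order $k$ are within $\eta_0$ of those of $N_t$. Then there is a nonnegative measure $R$, with all moments finite, such that $(1-\kappa)P+R$ matches $N_t$ to order $k$.*

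The sequence $\epsilon_r$ is nonincreasing by definition. Its rate of decay comes from how sharply a polynomial can peak at the endpoint of a half-line.

**Lemma 2.2** (Size of the Thresholds). *We have $\epsilon_0=1/2$ and $\epsilon_r=\Theta(r^{-3/2})$. Moreover, $\epsilon_1\ge\frac12-\frac1\pi>0.18$ and $\epsilon_2\ge\frac{\pi-3}{3\pi-8}>0.09$.*

Both lemmas are proved in Appendix A.

### 2.2 Estimating Moments Along the Class Mean

**Proposition 2.3.** *Fix $k\ge2$ and $\eta>0$. Algorithm 1 draws $O_{k,\eta}(d^{k/(k+1)})$ samples and either rejects or outputs numbers $T_{j,b}$ for $0\le j\le k$ and $b=\pm1$.*

1. *If $D_x=\mathcal N(0,I)$, then with probability at least $0.9$ it does not reject, and every $T_{j,b}$ is within $\eta$ of $\mathbf E[\mathbb 1\{y=b\}(\mu_D\cdot x)^j]$.*
2. *For every $D$ there are a vector $\mu$ and a set $S$ with $D_x(S)\ge1-\eta$ such that the following holds with probability at least $0.9$. Either the algorithm rejects, or every $T_{j,b}$ is within $\eta$ of $\mathbf E[\mathbb 1\{y=b,\,x\in S\}(\mu\cdot x)^j]$.*

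> **Algorithm 1: Class-Mean-Moments**
>
> Let $\Lambda_1(k)$ and $\Lambda_2(k,\eta)$ be large integers. Set $m=\lceil\Lambda_2d^{k/(k+1)}\rceil$, $M=\Lambda_1m$ and $L=9\sqrt{dM}$.
>
> 1. Draw samples $(x_i,y_i)_{i\le M}$ and $(z_i,y'_i)_{i\le M}$. Let $\Gamma_{il}=x_i\cdot z_l$ and $\hat\mu=\frac1M\sum_l\mathbb 1\{y_l'=1\}z_l$.
> 2. Reject unless all three tests pass:
>    - (T1) All $2M$ points have squared norm at most $2d$.
>    - (T2) $\|\Gamma\|\le L$.
>    - (T3) $\frac1M\sum_i(\hat\mu\cdot x_i)^{2k}\le100\,(400kd/M)^k$.
> 3. Draw $k$ fresh batches of $m$ samples. Let $\hat\mu_l$ be the average of $\mathbb 1\{y=1\}x$ over batch $l$.
> 4. Draw a final batch $(x_i,y_i)_{i\le m}$ and output
> $$T_{j,b}=\frac1m\sum_{i=1}^m\mathbb 1\{y_i=b\}\prod_{l=1}^j(\hat\mu_l\cdot x_i).$$

For large $d$ we have $M\le d$. In this subsection and Appendix B, $C$ denotes constants that depend only on $k$. The next lemma describes the distributions that pass the tests.

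**Lemma 2.4** (Structure Certified by the Tests). *Suppose Step 2 passes with probability at least $1/10$. Then there are sets $S\subseteq S_0\subseteq\{\|x\|^2\le2d\}$ with $D_x(S)\ge1-C/M$ for which the following holds. For $(z,y')\sim D$, define*
$$K(x,z)=(x\cdot z)\,\mathbb 1\{x,z\in S_0,\ |x\cdot z|\le L\},$$
$$h(x)=\mathbf E[\mathbb 1\{y'=1\}K(x,z)],\qquad \rho(x)=\Pr\nolimits_z[x,z\in S_0,\ |x\cdot z|>L].$$
*Then:*

- *(a) $\mathbf E_zK(x,z)^2\le Cd$ and $\rho(x)\le C/M$ for every $x$.*
- *(b) $\mathbf E\rho(x)\le C/M^2$.*
- *(c) $\|K\|^2\le Cd/M$.*
- *(d) $\mathbf E[\mathbb 1_Sh^{2k}]\le C(d/M)^k$, and $h^{2k}\le CM(d/M)^k$ on $S$.*

These quantities control the variance of the estimator through the following bound.

**Lemma 2.5** (Variance Bound). *Let $K$ be a symmetric kernel and $S$ a set. Define $h$ from $K$ as above, and let $w(x)=h(x)^2+\mathbf E_zK(x,z)^2/m$. Let $Z_l(x)$ be the average of $\mathbb 1\{y'=1\}K(x,z)$ over the samples $(z,y')$ in batch $l$, and put*
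$$T'_{j,b}=\frac1m\sum_{i=1}^m\mathbb 1\{y_i=b,\,x_i\in S\}\prod_{l=1}^jZ_l(x_i).$$
*Then $\mathbf ET'_{j,b}=\mathbf E[\mathbb 1\{y=b,\,x\in S\}h(x)^j]$ and*
$$\operatorname{Var}T'_{j,b}\le\frac{j+1}m\,\mathbf E[\mathbb 1_Sw^j]+\frac jm\,\|K\|^2\,\mathbf E[\mathbb 1_Sw^{j-1}],$$
*provided the right side is finite. The last term is absent for $j=0$.*

Both lemmas are proved in Appendix B.

*Proof of Proposition 2.3.* **Part 1.** Test (T1) fails with probability $e^{-\Omega(d)}$.

For (T2), write $\Gamma=XZ^\top$. By Fact 1.5, $\|X\|\le3\sqrt d$ with probability $1-o(1)$. Given $X$, the restriction of $Z$ to the row space of $X$ is an $M\times M$ Gaussian matrix. Its norm is at most $3\sqrt M$ with probability $1-o(1)$, and then $\|\Gamma\|\le L$.

For (T3), note that $\|\mu_D\|\le1$, so $\mathbf E\|\hat\mu\|^2\le1+d/M\le2d/M$. Also $\mathbf E_x(\hat\mu\cdot x)^{2k}\le(2k)^k\|\hat\mu\|^{2k}$. Two applications of Markov's inequality show that (T3) fails with probability at most $0.02$.

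Now apply Lemma 2.5 with $K(x,z)=x\cdot z$ and $S=\mathbb R^d$, so that $T'=T$. Here $\|K\|=1$ and $w(x)=(\mu_D\cdot x)^2+\|x\|^2/m$. Therefore
$$\operatorname{Var}T'_{j,b}\le Cd^k/m^{k+1}\le C/\Lambda_2. \tag{1}$$
Chebyshev's inequality finishes this part.

**Part 2.** If Step 2 passes with probability below $1/10$, there is nothing to prove. Otherwise, take $S_0,S,K,h$ from Lemma 2.4 and set $\mu=\mathbf E[\mathbb 1\{y=1,\,x\in S_0\}x]$.

We have $T=T'$ unless some point drawn in Steps 3–4 lies outside $S$, or one of the $km^2$ relevant inner products exceeds $L$ in absolute value. By the bound on $D_x(S)$ and (b), this has probability at most $Cm/M+Cm^2/M^2$. That is at most $0.05$ for large $\Lambda_1$.

By (a) and (d), $\mathbf E[\mathbb 1_Sw^j]\le C(d/m)^j$ for $j\le k$. Together with (c), this gives (1) again.

It remains to replace $h(x)$ by $\mu\cdot x$. For $x\in S$ we have $|\mu\cdot x-h(x)|\le2d\rho(x)$. Since $d/M\le M^{1/k}$, parts (a) and (d) show that both $|h(x)|$ and $|\mu\cdot x|$ are at most $CM^{1/k}$ on $S$. By (b), for $j\le k$,
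$$\mathbf E\big[\mathbb 1_S\,|(\mu\cdot x)^j-h(x)^j|\big]\le CM^{(k-1)/k}\cdot\frac d{M^2}=\frac{Cd}{M^{(k+1)/k}}\le\frac C{\Lambda_2}.$$
For large $\Lambda_2$, Chebyshev's inequality now gives the claim. ∎

### 2.3 Putting things together

*Proof of Theorem 1.3(1).* Let $k=2r$, and define $\tau$ by $\Pr[g>\tau]=\epsilon/4$. Choose $\kappa$ with $\epsilon_r/(1-\kappa)<\epsilon$, and let $\eta_0$ be given by Lemma 2.1. Choose $\eta\le\epsilon/8$ so that
$$3\eta\,\varphi(\tau)^{-k}\le\eta_0\qquad\text{and}\qquad\epsilon_r/(1-\kappa)+\eta<\epsilon.$$
Let $\mathbf m(t)=(\varphi(t)^j\,\mathrm{mom}_{j,b}(N_t))_{j\le k,\,b=\pm1}$. Fix a finite grid in $[-\tau,\tau]$ whose image under $\mathbf m$ is an $\eta$-net of $\mathbf m([-\tau,\tau])$ in the maximum norm.

The tester runs Algorithm 1 and rejects if that algorithm does. Otherwise, it accepts exactly when one of the following holds:

- (i) $\min_bT_{0,b}\le\epsilon/2$.
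- (ii) $\|T-\mathbf m(t)\|_\infty\le2\eta$ for some grid point $t$.

We argue on the events of probability $0.9$ given by Proposition 2.3.

**Completeness.** Let $x$ be Gaussian and $y=\operatorname{sign}(v\cdot x-t)$ with $\|v\|=1$. If $|t|>\tau$, then (i) holds, as it also does for constant labels. If $|t|\le\tau$, then $\mu_D=\varphi(t)v$ gives $\|T-\mathbf m(t)\|_\infty\le\eta$, so (ii) holds.

**Soundness.** If (i) holds, a constant function has error at most $\epsilon/2+2\eta<\epsilon$.

If (ii) holds, let $P$ be the image of $D$, restricted to $\{x\in S\}$, under $(x,y)\mapsto(\mu\cdot x/\varphi(t),y)$. Its moments up to order $2r$ are within $\eta_0$ of those of $N_t$. Adding mass cannot decrease $\mathrm{opt}$, so Lemma 2.1 gives $(1-\kappa)\mathrm{opt}(P)\le\epsilon_r$. A halfspace in the variable $\mu\cdot x$ is a halfspace in $x$. Hence $\mathrm{opt}(D)\le\mathrm{opt}(P)+\eta<\epsilon$. ∎

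Theorem 1.4 is derived from Proposition 2.3 in Appendix D.

## 3 A Matching Lower Bound

Let $A$ be a probability measure on $\mathbb R\times\{\pm1\}$ and $v$ a unit vector. Let $D_{A,v}$ be the law of $(sv+g_\perp,y)$, where $(s,y)\sim A$ and $g_\perp$ is an independent standard Gaussian in $v^\perp$. Let $\mathcal D_A^m$ be the law of $m$ samples from $D_{A,v}$, with a single uniformly random $v$.

**Proposition 3.1.** *Fix $\ell\ge2$. Let $A^0,A^1$ be probability measures that have all moments finite, give both labels positive mass, and match to order $\ell-1$. If $\sqrt d\le m\le d^{\ell/(\ell+1)}$, then*
$$d_{\rm TV}(\mathcal D_{A^0}^m,\mathcal D_{A^1}^m)\le C\sqrt{m^{\ell+1}/d^\ell},$$
*where $C$ depends only on $\ell,A^0,A^1$.*

The proof rests on a bound for the dependence of any test on the hidden coordinates $s\in\mathbb R^m$. Put
$$\delta=\sqrt{m/d},\qquad R_i(s)=1+|s_i|+\|s\|/\sqrt m.$$
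The assumptions on $m$ say that $\delta\ge d^{-1/4}$ and $m\delta^{2\ell}\le1$.

**Lemma 3.2** (Derivative Bounds). *Let $m$ be as above, and let $W=GG^\top$ for an $m\times(d-1)$ standard Gaussian matrix $G$. Let $F$ be a measurable $[0,1]$-valued function, and set $\psi(s)=\mathbf EF(ss^\top+W)$. Then $\psi$ is $2\ell$ times continuously differentiable. For $1\le j\le2\ell$, all $s\in\mathbb R^m$ and all $c\in[-1,1]^m$,*
$$|\partial_i^j\psi(s)|\le C\delta^jR_i(s)^C,\qquad\Big|\sum_ic_i\,\partial_i^j\psi(s)\Big|\le C\delta^j\Big(\sum_iR_i(s)^C\Big)^{1/2},$$
*where $C$ depends only on $\ell$.*

The proof is in Appendix C. The second bound requires all derivatives to be evaluated at the same point. We arrange this with an expansion of the kind used in Stein's method [Bar86].

*Proof of Proposition 3.1.* The labels have the same law in both models, so we condition on them. Write $A_b$ for the conditional law of $s$ given $y=b$.

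The data matrix $X$ has the law of $[s\ \ G]\,O$. Here $s_i\sim A_{y_i}$ independently, and $O$ is an independent Haar orthogonal matrix. Two matrices with the same Gram matrix differ by a right orthogonal factor. So the law of $X$ given $XX^\top=ss^\top+W$ does not depend on $A$, and it suffices to consider tests $F(XX^\top)$.

Let $A_b^\theta=(1-\theta)A_b^0+\theta A_b^1$. Let $\Psi(\theta)=\mathbf E\psi(s)$, where $s\sim\prod_iA^\theta_{y_i}$. We must bound $|\Psi(1)-\Psi(0)|$. We have
$$\Psi'(\theta)=\sum_i\mathbf E_{s_{-i}}\int\psi(s)\,d(A^1_{y_i}-A^0_{y_i})(s_i).$$

For each $\theta$ and $b$, choose coefficients $c_{j,b}$ so that the functional
$$\mathcal L_b\phi=\int\phi\,d(A_b^1-A_b^0)-\sum_{j=\ell}^{2\ell-1}c_{j,b}\int\phi^{(j)}\,dA_b^\theta$$
vanishes on polynomials of degree below $2\ell$. It vanishes in degree below $\ell$ by moment matching. The remaining conditions form a triangular system with diagonal entries $j!$. So the coefficients exist and are bounded uniformly in $\theta$.

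Apply $\mathcal L_{y_i}$ to $s_i\mapsto\psi(s)$. We may first subtract the Taylor polynomial of degree $2\ell-1$ at $s_i=0$. By the first bound of Lemma 3.2 with $j=2\ell$, the remainder and its first $2\ell-1$ derivatives are at most $C\delta^{2\ell}R_i(s)^C$ in absolute value. Every fixed moment of $R_i(s)$ is bounded under the measures involved. Hence
$$|\Psi'(\theta)|\le\sum_{j=\ell}^{2\ell-1}\mathbf E\Big|\sum_ic_{j,y_i}\,\partial_i^j\psi(s)\Big|+Cm\delta^{2\ell}\le C\sqrt m\,\delta^\ell+Cm\delta^{2\ell},$$
where the last step uses the second bound of Lemma 3.2. Finally, $m\delta^{2\ell}=m^{\ell+1}/d^\ell\le1$. ∎

Only even orders appear in Theorem 1.3 because an odd top moment can be matched at no cost.

**Lemma 3.3** (Hard Measure). *If $\epsilon<\epsilon_{r-1}$, there are $t$ and a probability measure $A$ with all moments finite that matches $N_t$ to order $2r-1$ and has $\mathrm{opt}(A)>\epsilon$.*

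The proof is in Appendix A.

*Proof of Theorem 1.3(2).* Take $A$ and $t$ from Lemma 3.3. Each $D_{N_t,v}$ is a standard Gaussian labeled by a halfspace.

On the other hand, $\mathrm{opt}(D_{A,v})\ge\mathrm{opt}(A)>\epsilon$. Indeed, after conditioning on $g_\perp$, any halfspace in $x$ becomes a halfspace in $s$.

Let $m=\lfloor c\,d^{2r/(2r+1)}\rfloor$ for a small constant $c>0$. Proposition 3.1 with $\ell=2r$ gives $d_{\rm TV}(\mathcal D^m_{N_t},\mathcal D^m_A)\le0.1$.

It remains to make the labels a function of $x$. Draw $N$ labeled points from $D_{A,v}$; they are almost surely distinct. Let $D_x$ be uniform on them, and let $f$ give their labels. Let $N\to\infty$. By uniform convergence for halfspaces, this instance has $\mathrm{opt}>\epsilon$ with probability $1-o(1)$. Averaged over the instance, $m$ samples from it are within $m^2/N$ of $\mathcal D_A^m$ in total variation.

A picky tester with at most $m$ samples would therefore distinguish $\mathcal D^m_{N_t}$ from $\mathcal D^m_A$ with advantage $1/2-o(1)$, a contradiction. ∎

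## 4 Additional Remarks Regarding Theorem 1.3

**Remark 4.1.** The papers [CFHS26a, CFHS26b] also study *distribution-robust* testers. These may abstain on non-Gaussian inputs, but their rejections must be correct as well as their acceptances. Every robust tester yields a picky one, and with queries the converse also holds. Our lower bound therefore applies to robust testers, but our upper bound does not. Conjecture 1.9 of [CFHS26a] states that sample-based robust testers need $\Omega(d)$ samples. Theorem 1.3 is consistent with this, and shows that such a bound cannot be obtained through picky testing, as the $\Omega(d^{2/3})$ bound was.

**Remark 4.2.** We have not determined the exact exponent when $\epsilon$ equals one of the thresholds. There the theorem still gives $d^{1-\Theta(\epsilon^{2/3})}$. We also do not have a closed form for $\epsilon_r$, and we have not tracked the dependence of the constant factors on $\epsilon$.

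## References

- [Bar86] A. D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields*, 1986.
- [BBBY12] M.-F. Balcan, E. Blais, A. Blum, and L. Yang. Active property testing. *FOCS*, 2012.
- [BFH21] E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.
- [BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [CFHPS26] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346.
- [CFHS26a] X. Chen, R. Ferreira Pinto Jr., N. Harms, and R. A. Servedio. Distribution-robust halfspace testing. arXiv:2611.27062.
- [CFHS26b] X. Chen, R. Ferreira Pinto Jr., N. Harms, and R. A. Servedio. Testable testing: Distribution-robust property testing. arXiv:2611.27033.
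- [CMW15] T. Cai, Z. Ma, and Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields*, 2015.
- [DKLZ24] I. Diakonikolas, D. M. Kane, S. Liu, and N. Zarifis. Efficient testable learning of general halfspaces with adversarial label noise. *COLT*, 2024. arXiv:2408.17165.
- [DKS17] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- [DS01] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- [Fre71] G. Freud. *Orthogonal Polynomials*. Pergamon, 1971.
- [GKK23] A. Gollakota, A. Klivans, and P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*, 2023.
- [Har19] N. Harms. Testing halfspaces over rotation-invariant distributions. *SODA*, 2019.
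- [KV18] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- [MORS10] K. Matulef, R. O'Donnell, R. Rubinfeld, and R. A. Servedio. Testing halfspaces. *SIAM J. Comput.*, 2010.
- [Mui82] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- [RV23] R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. *STOC*, 2023.
- [Sch17] K. Schmüdgen. *The Moment Problem*. Springer, 2017.

# Appendix

## A Omitted Proofs for the Moment Problem

### A.1 Proof of Moment Repair (Lemma 2.1)

Let $I_+=[t,t+1]$ and $I_-=[t-1,t]$. For each label $b$, let $p_b$ be the polynomial of degree at most $k$ with
$$\int_{I_b}s^jp_b(s)\,ds=(1-\kappa)\big(\mathrm{mom}_{j,b}(N_t)-\mathrm{mom}_{j,b}(P)\big),\qquad 0\le j\le k.$$
The Gram matrix of the monomials on $I_b$ is invertible and continuous in $t$. Hence $\sup_{I_b}|p_b|\le C(k,\tau)\eta_0$. For small $\eta_0$, this is at most $\kappa\varphi(\tau+1)$.

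Let $R$ be $\kappa N_t$ plus the signed measure with density $p_b$ on $I_b\times\{b\}$. It is nonnegative and has the required moments. ∎

### A.2 Proof of the Threshold Bounds (Lemma 2.2)

One of the two constant functions has error at most $1/2$. A single point with a uniformly random label attains this value. So $\epsilon_0=1/2$.

**Upper bound.** Let $A$ match $N_t$ to order $2r$. If $|t|>\sqrt r$, a constant function has error at most $e^{-r/2}$.

Otherwise, set $n=r+1$ and $B=10\sqrt n$. With $\mathcal T_n$ the Chebyshev polynomial, define the degree-$r$ polynomial
$$q(u)=\frac{1-\mathcal T_n(1-2u/B)}{2n^2u/B}.$$
It has three properties.

- For $u\le0$, we have $q(u)\ge1$, because $\mathcal T_n(1+z)\ge1+n^2z$ for $z\ge0$.
- For $0\le u\le B$, we have $0\le q(u)\le\min(1,B/(n^2u))$, because $|\mathcal T_n|\le1$ and $|\mathcal T_n'|\le n^2$ on $[-1,1]$.
- For $u\ge B$, we have $|q(u)|\le(4u/B)^n$, because $|\mathcal T_n(z)|\le|2z|^n$ for $|z|\ge1$.

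By the first property and moment matching, the error of $\operatorname{sign}(s-t)$ under $A$ is at most
$$\int q\big(y(s-t)\big)^2\,dA=\int_0^\infty q(u)^2\big(\varphi(t+u)+\varphi(t-u)\big)\,du.$$
The range $u\le B$ contributes at most $2B/n^2=20n^{-3/2}$. For $u=Bz$ with $z\ge1$, we have $|t|\le u/10$. The integrand is then at most $(4z)^{2n}e^{-40nz^2}\le e^{-32nz}$. Hence $\epsilon_r=O(r^{-3/2})$.

**Lower bound.** Let
$$\lambda_r=\min\Big\{\int_0^\infty q^2\varphi\ :\ \deg q\le r,\ q(0)=1\Big\}.$$
For $0<a<\lambda_r$, the functional $p\mapsto\int_0^\infty p\varphi-ap(0)$ is strictly positive on nonzero squares of degree at most $2r$. By the truncated Hamburger theorem [Sch17, Chapter 9], any such functional agrees in degree at most $2r$ with integration against a nonnegative measure $\nu$ on $\mathbb R$.

Give label $+1$ the measure $\nu$ plus an atom of mass $a$ at $0$. Give label $-1$ the reflection of this measure. The result matches $N_0$ to order $2r$, and every classifier errs on mass at least $a$ at the origin. So $\epsilon_r\ge\lambda_r$.

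To bound $\lambda_r$, recall that expansion in Legendre polynomials gives $p(0)^2\le\frac{(N+1)^2}{B}\int_0^Bp^2$ whenever $\deg p\le N$. Apply this with $p(u)=q(u)(1-u^2/(4r))^r$, $N=3r$ and $B=2\sqrt r$. Since $p^2\le q^2e^{-u^2/2}$ on $[0,B]$,
$$\lambda_r\ge\frac{2\sqrt r}{\sqrt{2\pi}\,(3r+1)^2}=\Omega(r^{-3/2}).$$

Finally, the moments $\int_0^\infty u^j\varphi$ for $j=0,\dots,4$ are $\frac12,\frac1{\sqrt{2\pi}},\frac12,\frac2{\sqrt{2\pi}},\frac32$. Minimizing the resulting quadratic forms gives $\lambda_1=\frac12-\frac1\pi$ and $\lambda_2=\frac{\pi-3}{3\pi-8}$. ∎

### A.3 Proof of Lemma 3.3

Choose $A'$ matching some $N_t$ to order $2r-2$, and $\kappa\in(0,1)$, such that $(1-\kappa)(\mathrm{opt}(A')-\kappa)>\epsilon$. Let $\eta_0$ be given by Lemma 2.1 for $k=2r-1$ and $\tau=|t|$.

Restrict $A'$ to a bounded interval. Take the interval large enough that the mass lost is at most $\kappa$, and the moments up to order $2r-2$ change by at most $\eta_0/2$.

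Let $c_b$ be $\mathrm{mom}_{2r-1,b}(N_t)$ minus the corresponding moment of the restricted measure. For each $b$, add an atom of mass $|c_b|/U^{2r-1}$ at $(U\operatorname{sign}(c_b),b)$, where $U\ge1$. This makes the moments of order $2r-1$ exact. It changes each lower moment by at most $|c_b|/U$, which is at most $\eta_0/2$ for large $U$.

Apply Lemma 2.1 to the resulting measure $P$, and let $A=(1-\kappa)P+R$. Then $\mathrm{opt}(A)\ge(1-\kappa)(\mathrm{opt}(A')-\kappa)>\epsilon$. ∎

## B Omitted Proofs for Moment Estimation

### B.1 Proof of Lemma 2.4

**Claim B.1.** *Let $Y_1,\dots,Y_M\ge0$ be i.i.d., and let $a>0$. If $\Pr[\sum_iY_i\le a]\ge1/40$, then $\mathbf E\min(Y_1,a)\le10a/M$.*

*Proof.* Since $e^{-u}\le1-\min(u,1)/2$ for $u\ge0$,
$$\frac1{40e}\le\big(\mathbf Ee^{-Y_1/a}\big)^M\le\exp\Big(-\frac M{2a}\,\mathbf E\min(Y_1,a)\Big).$$
Now use $2\ln(40e)<10$. ∎

Let $S_0$ be the set of $x$ such that $\|x\|^2\le2d$ and
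$$\Pr_{z_1,\dots,z_M}\Big[\sum_l(x\cdot z_l)^2\le L^2\Big]\ge\frac1{40}.$$
Test (T2) bounds the norm of every row and column of $\Gamma$ by $L$. Conditioning on the $x_i$ shows that, with probability at most $1/40$, the tests pass while some $x_i\notin S_0$. The same holds for the $z_l$.

Let $\mathcal E$ be the event that the tests pass and all $2M$ points lie in $S_0$. Then $\Pr[\mathcal E]\ge1/20$. In particular, $D_x(S_0)^{2M}\ge1/20$, so $D_x(S_0)\ge1-2/M$. On $\mathcal E$ we have $\Gamma_{il}=K(x_i,z_l)$ for all $i,l$.

**(a)** For $x\in S_0$, Claim B.1 gives
$$\mathbf E_z\min\big((x\cdot z)^2,L^2\big)\le10L^2/M=810d=:V.$$
Thus $\mathbf E_zK(x,z)^2\le V$ and $\rho(x)\le10/M$. Both quantities vanish for $x\notin S_0$.

**(b)** Let $Y$ count the pairs $(i,l)$ with $x_i,z_l\in S_0$ and $|x_i\cdot z_l|>L$. Then $\mathbf EY=M^2\mathbf E\rho$. Only pairs that share a point are dependent, so by (a),
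$$\operatorname{Var}Y\le\mathbf EY+2M^3\mathbf E\rho^2\le21\,\mathbf EY.$$
Passing the tests forces $Y=0$. Chebyshev's inequality therefore gives $\mathbf EY\le210$.

**(c)** The kernel is bounded and symmetric. Let $\sigma=\|K\|$, and suppose for contradiction that $\sigma^2\ge1000V/M$, that is, $\sigma\ge900\sqrt{d/M}$.

There is an eigenfunction $u$ with eigenvalue $\pm\sigma$ and $\mathbf Eu^2=1$. By (a) and Cauchy–Schwarz, $u^2\le V/\sigma^2$. Consider
$$Q=\frac1{M^2}\sum_{i,l}u(x_i)K(x_i,z_l)u(z_l).$$
It has mean $\pm\sigma$, and
$$\operatorname{Var}Q\le\frac{\mathbf E[u(x)^2K(x,z)^2u(z)^2]}{M^2}+\frac{2\sigma^2\mathbf Eu^4}M\le\frac{V^2}{\sigma^2M^2}+\frac{2V}M\le\frac{\sigma^2}{400}.$$
So $|Q|\ge\sigma/2$ except with probability $1/100$.

By Markov's inequality, $\frac12\sum_i(u(x_i)^2+u(z_i)^2)\le40M$ except with probability $1/40$. Both events occur together with $\mathcal E$ with positive probability. In that case (T2) gives $\sigma/2\le|Q|\le40L/M$. Hence $\sigma\le720\sqrt{d/M}$, a contradiction.

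**(d)** Let $\hat h(x)=\frac1M\sum_l\mathbb 1\{y'_l=1\}K(x,z_l)$. By Rosenthal's inequality, (a), and $|K|\le L$, for every $x$,
$$\mathbf E\big(\hat h(x)-h(x)\big)^{2k}\le C\Big(\frac{V^k}{M^k}+\frac{L^{2k-2}V}{M^{2k-1}}\Big)\le C(d/M)^k.$$
So $\sum_i(\hat h(x_i)-h(x_i))^{2k}\le CM(d/M)^k$ except with probability $1/40$.

On $\mathcal E$ we have $\hat h(x_i)=\hat\mu\cdot x_i$, and (T3) holds. Therefore, with probability at least $1/40$,
$$\sum_ih(x_i)^{2k}\le a,\qquad\text{where }a=CM(d/M)^k$$
for a suitable $C$. Claim B.1 gives $\mathbf E\min(h^{2k},a)\le10a/M$.

Let $S=\{x\in S_0:h(x)^{2k}\le a\}$. Then (d) holds, and $D_x(S)\ge1-12/M$. ∎

### B.2 Proof of the Variance Bound (Lemma 2.5)

For fixed $x$, the variables $Z_l(x)$ are independent, with mean $h(x)$ and second moment at most $w(x)$. This gives the formula for the mean. For the variance we apply Efron–Stein, resampling one example at a time.

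Each example in the final batch contributes at most $m^{-2}\mathbf E[\mathbb 1_Sw^j]$.

Now consider an example $(z,y')$ in batch $l\le j$. It enters $T'_{j,b}$ only through the additive term
$$\frac{\mathbb 1\{y'=1\}}m\cdot\frac1m\sum_iU(x_i,y_i)K(x_i,z),\qquad U(x,y)=\mathbb 1\{y=b,\,x\in S\}\prod_{l'\le j,\ l'\ne l}Z_{l'}(x).$$
Condition on $z$ and on the batches defining $U$. The average over $i$ then has second moment at most
$$\big(\mathbf E_{x,y}[U(x,y)K(x,z)]\big)^2+\frac1m\mathbf E_{x,y}\big[U(x,y)^2K(x,z)^2\big].$$
Now average over $z$ and those batches. The first term becomes at most $\|K\|^2\mathbf EU^2\le\|K\|^2\mathbf E[\mathbb 1_Sw^{j-1}]$. The second becomes at most $\mathbf E[\mathbb 1_Sw^j]$.

The example contributes at most $m^{-2}$ times the sum of these two bounds. Summing over the $m$ final examples and the $jm$ others proves the lemma. ∎

## C Proof of the Derivative Bounds (Lemma 3.2)

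Fix $s$, and put $n=d-m-2$. For a random variable $Y$, write $Y\prec\omega$ if $\|Y\|_{L^p}\le C_pR_i(s)^{C}\omega$ for each fixed $p$ and all large $d$. By Hölder's inequality, such bounds multiply. Only finitely many values of $p$ are needed.

**A formula for the derivatives.** By Fact 1.5, $W$ has density $\pi(W)\propto\det(W)^{n/2}e^{-\operatorname{tr}W/2}$ on the positive definite cone. Since $n/2>2\ell$, its extension by zero has $2\ell$ continuous derivatives. They decay exponentially and vanish off the open cone. We may thus differentiate $\psi(s)=\int F(W')\,\pi(W'-ss^\top)\,dW'$ under the integral sign:
$$\partial_i^j\psi(s)=\mathbf E\big[F(ss^\top+W)\,H_{i,j}\big],\qquad H_{i,j}=\frac{d^j}{d\alpha^j}\Big|_{\alpha=0}\frac{\pi(W-\Delta_\alpha)}{\pi(W)}. \tag{2}$$
Here $\Delta_\alpha=\alpha(e_is^\top+se_i^\top)+\alpha^2e_ie_i^\top$.

Define
$$E=nW^{-1}-I,\qquad a_1=E_{ii},\qquad a_2=e_i^\top Es,\qquad a_3=s^\top W^{-1}s=\frac{\|s\|^2+s^\top Es}n,$$
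$$P=\frac{s_i+a_2}n,\qquad Q=\frac{(1+a_1)(1+a_3)}n-P^2.$$
Since $\Delta_\alpha$ has rank at most two, a $2\times2$ determinant gives $\det(I-W^{-1}\Delta_\alpha)=1-2\alpha P-\alpha^2Q$. Hence, near $\alpha=0$,
$$\log\frac{\pi(W-\Delta_\alpha)}{\pi(W)}=\frac n2\log(1-2\alpha P-\alpha^2Q)+\alpha s_i+\frac{\alpha^2}2=\sum_{q\ge1}\kappa_q\alpha^q.$$
The first two coefficients are
$$\kappa_1=-a_2,\qquad\kappa_2=-\tfrac12\big(a_1+a_3+a_1a_3+nP^2\big).$$
For $q\ge3$, the coefficient $\kappa_q$ is $n$ times a fixed linear combination of the terms $P^{q-2u}Q^u$ with $0\le u\le q/2$. Finally, $H_{i,j}$ is a fixed linear combination of products $\kappa_{q_1}\kappa_{q_2}\cdots$ with $q_1+q_2+\cdots=j$.

**The first bound.** Let $U=I-W/n$. Fact 1.5(1) gives $\|U\|\prec\delta$.

We also have $\|nW^{-1}\|\prec1$. Indeed, this norm is at most $4$ except with probability $e^{-\Omega(d)}$. On the exceptional event, use Cauchy–Schwarz and the bound $\|nW^{-1}\|\le n\operatorname{tr}W^{-1}\prec m$, which follows from Fact 1.5(3). Since $E=U\cdot nW^{-1}$, we get $\|E\|\prec\delta$.

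We now bound $a_1,a_2,a_3$.

- The variable $1+a_1$ has the law of $n/\chi^2_{n+2}$. So $a_1\prec d^{-1/2}\le\delta^2$.
- The law of $E$ is invariant under orthogonal conjugation. So $(E_{il})_{l\ne i}$ is a rotation-invariant vector in $\mathbb R^{m-1}$, of length at most $\|E\|$. Its inner product with $s_{-i}$ has $L^p$ norm $O(\delta\|s\|/\sqrt m)$. Adding $a_1s_i$ gives $a_2\prec\delta$.
- We have $a_3\le\|s\|^2\|W^{-1}\|\prec m/d=\delta^2$.

It follows that $P,Q\prec1/d$, that $\kappa_1\prec\delta$, and that $\kappa_2\prec\delta^2$. For $q\ge3$,
$$\kappa_q\prec d^{1-\lceil q/2\rceil}\le d^{-q/4}\le\delta^q.$$
Therefore
$$\|H_{i,j}\|_{L^2}\le C\delta^jR_i(s)^C. \tag{3}$$
With (2), this proves the first bound.

**Every Hermite term of $H_{i,j}$ involves row $i$.** Let $G_{-i}$ be $G$ without row $i$, and let $W_{-i}=G_{-i}G_{-i}^\top$. If $F$ ignores row and column $i$ of its argument, then $\psi$ does not depend on $s_i$. Applying (2) to all such $F$ gives $\mathbf E[H_{i,j}\mid W_{-i}]=0$.

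By rotation invariance of row $i$, the law of $W$ given $G_{-i}$ depends only on $W_{-i}$. Hence $\mathbf E[H_{i,j}\mid G_{-i}]=0$. So every term in the Hermite expansion of $H_{i,j}$ involves an entry of row $i$ of $G$.

**$H_{i,j}$ is close to a polynomial of bounded degree.** Let $\tilde E=\sum_{q=1}^{6\ell}U^q$. Then $E-\tilde E=U^{6\ell+1}nW^{-1}$, so $\|E-\tilde E\|\prec\delta^{6\ell}$.

Replacing $E$ by $\tilde E$ changes each of $a_1,a_2,a_3$ by at most
$$(1+\|s\|^2)\|E-\tilde E\|\prec m\delta^{6\ell}\le\delta^{2\ell}/m,$$
where we used $m\delta^{2\ell}\le1$. The formulas above express $H_{i,j}$ as a polynomial in $(a_1,a_2,a_3,s_i)$ whose degree and coefficients are bounded in terms of $\ell$.

Let $\tilde H_{i,j}$ be the result of the replacement. It is a polynomial in the entries of $G$, of degree at most some $N=N(\ell)$. By Hölder's inequality,
$$\|H_{i,j}-\tilde H_{i,j}\|_{L^2}\le CR_i(s)^C\,\delta^{2\ell}/m. \tag{4}$$

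**The second bound.** Let $\Pi$ be the orthogonal projection onto polynomials in $G$ of degree at most $N$. A Hermite basis element of degree at most $N$ involves at most $N$ rows. It therefore appears in $H_{i,j}$ for at most $N$ values of $i$. Applying Cauchy–Schwarz to each Hermite coefficient gives
$$\Big\|\sum_ic_i\Pi H_{i,j}\Big\|_{L^2}^2\le N\sum_i\|H_{i,j}\|_{L^2}^2.$$
Also $\|H_{i,j}-\Pi H_{i,j}\|_{L^2}\le\|H_{i,j}-\tilde H_{i,j}\|_{L^2}$. By (3) and (4), after enlarging $C$,
$$\Big\|\sum_ic_iH_{i,j}\Big\|_{L^2}\le C\delta^j\Big(\sum_iR_i(s)^C\Big)^{1/2}.$$
With (2), this proves the second bound. ∎

## D Proof of Theorem 1.4

It suffices to obtain additive error $O(\epsilon)$ for $\epsilon<1/2$.

**The algorithm.** Call a pair of polynomials $(p_+,p_-)$ a *majorant* of a halfspace $\chi$ on $\mathbb R$ if $p_b(s)\ge\mathbb 1\{\chi(s)\ne b\}$ for all $s$ and $b$. Its *excess* under a law for $s$ is $\sum_b\mathbf E[p_b(s)-\mathbb 1\{\chi(s)\ne b\}]$.

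We use the classical one-sided approximation theorem [Fre71]: under a Gaussian measure, the indicator of a half-line has polynomial upper bounds that are arbitrarily close to it in $L^1$.

Let $\tau=\sqrt{2\ln(1/\epsilon)}$, and take a grid of thresholds $\theta\in[-\tau,\tau]$ with spacing at most $\epsilon^2$. The excess of a fixed majorant under $\mathcal N(0,\sigma^2)$ is continuous in $\sigma$. By compactness, there is a finite family $\mathcal P$ that contains, for each grid point $\theta$ and each $\sigma\in[\epsilon,1]$, a majorant of $\operatorname{sign}(s-\theta)$ with excess below $\epsilon$. Add the pairs $(0,1)$ and $(1,0)$, which are majorants of the constant functions.

Let $k\ge2$ bound the degrees in $\mathcal P$, and write $p_b(s)=\sum_jp_{j,b}s^j$. Run Algorithm 1 with $\eta$ so small that $\eta(1+\sum_{j,b}|p_{j,b}|)\le\epsilon$ throughout $\mathcal P$. If it rejects, output $1$. Otherwise, output
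$$\hat e=\epsilon+\min_{p\in\mathcal P}\sum_{j,b}p_{j,b}T_{j,b}.$$

**Soundness.** Work on the event of Proposition 2.3(2). The sum for a majorant of $\chi$ is at least $\Pr[\chi(\mu\cdot x)\ne y]-\epsilon$. So $\hat e\ge\mathrm{opt}$.

**Completeness.** Let $D_x$ be Gaussian, and work on the event of Proposition 2.3(1). An optimal halfspace exists by compactness. If it is constant, then $\hat e\le\mathrm{opt}+2\epsilon$. Otherwise, write it as $\operatorname{sign}(v\cdot x-t)$ with $\|v\|=1$.

An event of probability $p\le1/2$ contributes $O(p\sqrt{\log(1/p)})$ to the expectation of $|u\cdot x|$, for any unit vector $u$. Hence $\|\mu_D-\varphi(t)v\|\le\Delta$ for some $\Delta=O(\mathrm{opt}\sqrt{\log(1/\mathrm{opt})})$, and we may take $\Delta\ge\mathrm{opt}$.

If $\varphi(t)\le2\Delta+\epsilon$, a constant function has error at most $\mathrm{opt}+2\varphi(t)$. So $\hat e=O(\Delta+\epsilon)$.

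Otherwise, $|t|\le\tau$ and $\|\mu_D\|\in[\epsilon,1]$, and the angle $\vartheta$ between $\mu_D$ and $v$ is at most $2\Delta/\varphi(t)$. Two halfspaces with threshold $t$ and unit normals at angle $\vartheta$ disagree with probability at most $(\vartheta/\pi)e^{-t^2/2}$. Indeed, by Rice's formula, this is the expected number of times that $g_1\cos\alpha+g_2\sin\alpha$ crosses $t$ for $\alpha\in[0,\vartheta]$, where $g_1,g_2$ are independent standard Gaussians.

Thus $\operatorname{sign}(\mu_D\cdot x-t\|\mu_D\|)$ has error $O(\Delta)$. Rounding its threshold to the grid adds at most $\epsilon$. The corresponding majorant has excess below $\epsilon$, so $\mathbf E[p_y(\mu_D\cdot x)]=O(\Delta+\epsilon)$. Hence $\hat e=O(\Delta+\epsilon)$ in this case too.

The events used above hold together with probability at least $0.8$. The theorem follows with $c(\epsilon)=1/(k+1)$. ∎
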